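\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of Zero or Bounded Constraint Violation\\ for Constrained MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit two guarantees for safe reinforcement learning due to Liu, Zhou, Kalathil, Kumar and Tian. Over $K$ episodes, their algorithms have $\tilde{\Oc}(\sqrt K)$ regret, with no constraint violation if a strictly safe policy is given and with bounded violation otherwise. We give short, self-contained proofs for the same algorithms with the same parameters. The main step bounds the total exploration bonus under the empirical model by applying Markov's inequality once to a likelihood ratio. The proofs also remove the additive terms from both regret bounds. Our explicit constant for the bounded violation can exceed the published one by a logarithmic factor, and an example shows that the published one needs a correction.
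\end{abstract}

\section{Introduction}
A constrained Markov decision process (CMDP) \cite{altman} models an agent that collects reward while keeping its expected cost within a budget. When the model is unknown, one would like the budget to be respected during learning. Purely optimistic algorithms guarantee $\tilde{\Oc}(\sqrt K)$ regret over $K$ episodes, but only $\tilde{\Oc}(\sqrt K)$ violation \cite{efroni}. Liu, Zhou, Kalathil, Kumar and Tian \cite{liu} showed that adding pessimism reduces the violation to zero (OptPess-LP) or to a constant (OptPess-PrimalDual).

Both algorithms evaluate their bonuses under the empirical transition kernel, whereas the data come from the true kernel. The hardest part of \cite{liu} bridges this gap. It passes from the empirical to the true kernel by a second-order expansion with Bernstein bounds and a self-bounding inequality, and then from the true kernel to the observed trajectories by a Freedman-type inequality. This raises a question:

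\medskip
\noindent\textbf{Can the bonuses predicted by the empirical model be compared directly with the bonuses that the agent encounters?}
\medskip

\begin{table}[t]
\caption{Ingredients of the original analysis and of the present one.}
\label{tab}
\centering\small
\begin{tabular}{lll}
\toprule
Step & Liu et al.\ \cite{liu} & This paper\\
\midrule
Probabilistic tools & Hoeffding, Bernstein, Freedman & Hoeffding, Markov\\
Total bonus & Second-order expansion, self-bounding & One likelihood ratio\\
Episodes using the safe policy & Counted in a separate lemma & Already optimistic\\
Size of the dual variable & Exponential Lyapunov lemma & Last time below a threshold\\
Primal-dual comparator & Optima of tightened CMDPs & The optimal policy\\
\bottomrule
\end{tabular}
\end{table}

Lemma \ref{lem:sum} makes this comparison for every learning rule. Given that lemma and the usual confidence intervals, the rest is deterministic (see Table \ref{tab}).
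\begin{enumerate}
\item \textbf{OptPess-LP.} We prove \cite[Theorem 3.1]{liu} in full, with an explicit constant and without its additive term. Whenever the algorithm falls back on the safe policy, the bonus of that policy is large enough to make it optimistic. Such episodes therefore need not be counted.
\item \textbf{OptPess-PrimalDual.} We prove the regret bound of \cite[Theorem 4.1]{liu}, again without its additive term, and the $\Oc(1)$ violation. The expression printed there for the $\Oc(1)$ constant is recovered only up to a logarithmic factor. Appendix \ref{app:example} shows that it is false without a correction.
\end{enumerate}

\subsection{Related work}
\paragraph{Constrained RL:}
DOPE \cite{bura} and DOPE+ \cite{yu} are different algorithms with smaller leading regret terms. Their analyses use empirical Bernstein bounds and, for DOPE+, a law of total variance. Like \cite{liu} and the extension to linear CMDPs in \cite{kitamura}, they bound the number of episodes spent on the safe policy. Zuo and Stradi \cite{zuo} instead charge the use of that policy to the uncertainty along observed trajectories, and so obtain a bound linear in the inverse safety margin for a mirror-descent algorithm. This is the closest precedent for our treatment of fallback episodes.

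\paragraph{Constrained bandits and optimization:}
We retain the mixture argument of \cite[Lemma 5.3]{liu}, which goes back to constrained bandits \cite{pacchiano}. The tightened dual update comes from \cite{xliu}. Telescoping the square of a dual variable, and bounding that variable by comparison with a strictly feasible point, are standard in the drift-plus-penalty method \cite{neely}.

\paragraph{Sequential prediction:}
Foster et al.\ \cite{foster} convert log-loss regret into Hellinger error between trajectory laws, and Hellinger error into a multiplicative change of measure; see also \cite{levy}. This is the closest earlier idea to Lemma \ref{lem:sum}. Our proof merges those two steps and the passage to observed trajectories into one exponential moment. Its counting step is a version of the classical redundancy bound for count-based predictors \cite{kt}, and likelihood ratios are combined with such bounds to build confidence sets in, for example, \cite{kirschner}. We also use the value difference identity \cite{dann} and the usual sum over visit counts \cite{jaksch}. Everything we need from these sources is proved below.

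\section{Problem formulation}
The CMDP has $S$ states, $A$ actions, horizon $H$, a known initial law $\mu$ and a known budget $\tau\in(0,H]$. The transitions $P_h(s'|s,a)$, the mean rewards $r_h(s,a)\in[0,1]$ and the mean costs $c_h(s,a)\in[0,1]$ are unknown. In episode $k\in[K]$ the agent runs a randomized Markov policy $\pi^k$, determined by the history $\Fc_{k-1}$, and observes noisy rewards and costs along its trajectory.

\begin{assumption}\label{as:noise}
Given the past, including the current state and action, each reward or cost noise $\xi$ has mean zero and satisfies $\Eb e^{t\xi}\le e^{t^2/4}$ for all real $t$.
\end{assumption}

Empirical kernels have zero rows at unvisited pairs, so we define values for any nonnegative kernel $P'$ with row sums at most one. The occupancy measure $q$ of $\pi$ under $P'$ is determined by $q_h(s,a)=\pi_h(a|s)\sum_b q_h(s,b)$ and
\begin{equation}\label{flow}
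\sum_a q_1(s,a)=\mu(s),\qquad \sum_{a'}q_{h+1}(s',a')=\sum_{s,a}q_h(s,a)P'_h(s'|s,a).
\end{equation}
The value of a function $g$ is $V^\pi(g,P'):=\sum_{h,s,a}q_h(s,a)g_h(s,a)$. Every nonnegative solution of \eqref{flow} arises from a policy, namely $\pi_h(\cdot|s)\propto q_h(s,\cdot)$. Hence the occupancy measures under $P'$ form a convex set \cite{altman}. We abbreviate true values as $J_g(\pi):=V^\pi(g,P)$.

\begin{assumption}
The agent knows a number $c^0<\tau$ such that $J_c(\pi^0)\le c^0$ for some policy $\pi^0$.
\end{assumption}

Let $\pi^*$ maximize $J_r$ subject to $J_c\le\tau$, and write $x_+:=\max\{x,0\}$. The regret and the violation are
\[
\Reg(K;r):=\sum_{k=1}^K\big(J_r(\pi^*)-J_r(\pi^k)\big),\qquad
\Reg(K;c):=\Big(\sum_{k=1}^K\big(J_c(\pi^k)-\tau\big)\Big)_+.
\]
Fix $\delta\in(0,1)$ and put
\[
\Delta:=\tau-c^0,\quad B:=1+SH,\quad G:=H^2\sqrt{S^3A},\quad
\delta':=\frac{\delta}{16S^2AH},\quad Z:=\log\frac K{\delta'}.
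\]
Note that $\Delta\le\tau\le H$ and $Z>1$. The symbols $\Oc$ and $\Theta$ hide absolute constants only, and $\tilde\Oc$ also hides logarithms.

\section{Zero constraint violation case}
Here the agent knows $\pi^0$. Let $N^k_h(s,a)$ count the visits to $(s,a)$ at step $h$ before episode $k$. Let $\hat r^k,\hat c^k,\hat P^k$ be the empirical means and transition frequencies, set to zero where the count is zero. Define
\[
\beta^k_h(s,a):=\sqrt{\frac{Z}{N^k_h(s,a)\vee1}},\qquad
\bar r^k:=\hat r^k+\Big(1+\frac{4H}\Delta\Big)B\beta^k,\qquad
\underline c^k:=\hat c^k+B\beta^k.
\]

\paragraph{OptPess-LP \cite[Algorithm 1]{liu}.}
In episode $k$, if $V^{\pi^0}(\underline c^k,\hat P^k)\ge c^0+\Delta/2$, run $\pi^k=\pi^0$. Otherwise run
\[
\pi^k\in\argmax_\pi\big\{V^\pi(\bar r^k,\hat P^k):\ V^\pi(\underline c^k,\hat P^k)\le\tau\big\}.
\]

\begin{theorem}\label{thm:lp}
With probability at least $1-\delta$, OptPess-LP satisfies $J_c(\pi^k)\le\tau$ for every $k\in[K]$, and
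\[
\Reg(K;r)\le\frac{45H^3}{\tau-c^0}\sqrt{S^3AK}\;Z^{3/4}.
\]
\end{theorem}

This implies \cite[Theorem 3.1]{liu}, whose bound has the further term $\tilde\Oc(H^5S^3A/\min\{\Delta,\Delta^2\})$. The proof consists of Section \ref{sec:lp} and Appendix \ref{app:good}.

\section{Bounded constraint violation case}
Now the agent knows $c^0$ but not $\pi^0$. Define
\begin{gather*}
R_k(\pi):=V^\pi(\hat r^k+B\beta^k,\hat P^k),\qquad C_k(\pi):=V^\pi(\hat c^k-B\beta^k,\hat P^k),\\
\epsilon_k:=\frac{5G(\log(k/\delta')+1)}{\sqrt{k\log(k/\delta')}},\qquad \eta_k:=\Delta H\sqrt k.
\end{gather*}

\paragraph{OptPess-PrimalDual \cite[Algorithm 2]{liu}.}
Start from $\lambda_1=0$. In episode $k$, set $\theta_k:=\lambda_k/\eta_k$ and run
\[
\pi^k\in\argmax_\pi\big\{R_k(\pi)-\theta_k(C_k(\pi)-\tau)\big\}.
\]
Then update $\lambda_{k+1}:=(\lambda_k+d_k)_+$, where $d_k:=C_k(\pi^k)_++\epsilon_k-\tau$.

\medskip
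Let $K_0$ be the least positive integer $n$ with $n\ge400(G/\Delta)^2\log(n/\delta')$. All larger $n$ satisfy this inequality too, and
\[
K_0=\Theta\Big(\frac{H^4S^3A}{\Delta^2}\log\frac{H^4S^3A}{\Delta^2\delta'}\Big).
\]
This is the order of the constant called $C''$ in \cite{liu}. It does not depend on $K$.

\begin{theorem}\label{thm:pd}
With probability at least $1-\delta$, OptPess-PrimalDual satisfies
\begin{align*}
\Reg(K;r)&=\Oc\Big(\frac{H^3}{\tau-c^0}\sqrt{S^3AK}\;Z^{3/4}\Big),\\
\Reg(K;c)&=\Oc\Big(K_0(H-\tau)+H^3S^3A\log^{3/2}(1/\delta')\Big).
\end{align*}
In particular, the violation is bounded independently of $K$.
\end{theorem}

The regret bound in \cite[Theorem 4.1]{liu} has the further term $\tilde\Oc(H^5S^3A/\Delta^2)$. The violation bound printed there is $\Oc(K_0(H-\tau)+G\sqrt{K_0})$. Ours implies it when $\Delta\le H/\log(1/\delta')$, and never exceeds it by more than a factor $\Oc(\log(1/\delta'))$. Appendix \ref{app:example} shows that the exponent $3/2$ cannot be lowered.

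\section{Regret and constraint violation analysis}
Both proofs use the \emph{width} $W_k(\pi):=V^\pi(\beta^k,\hat P^k)$ of a policy in the empirical model. The next two lemmas hold for every learning rule and are proved in Appendix \ref{app:good}.

\begin{lemma}[Width bounds error]\label{lem:conf}
With probability at least $1-\delta/2$, for all $k\in[K]$, all $\pi$ and $g\in\{r,c\}$,
\[
|\hat g^k-g|\le\beta^k\qquad\text{and}\qquad|V^\pi(\hat g^k,\hat P^k)-J_g(\pi)|\le SH\,W_k(\pi).
\]
\end{lemma}

\begin{lemma}[Total width]\label{lem:sum}
With probability at least $1-\delta/2$,
\[
SH\sum_{k=1}^KW_k(\pi^k)\le3G\sqrt{KZ}+6G^2Z^{3/2}/H.
\]
\end{lemma}

We work on the event $\Ec$ where both conclusions hold. It has probability at least $1-\delta$.

\subsection{Analysis of OptPess-LP}\label{sec:lp}
Since $SH\le B$ and $\Delta\le H$, Lemma \ref{lem:conf} gives, for every $\pi$,
\begin{align}
0&\le V^\pi(\underline c^k,\hat P^k)-J_c(\pi)\le2BW_k(\pi),\label{lp:c}\\
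\frac{4H}\Delta BW_k(\pi)&\le V^\pi(\bar r^k,\hat P^k)-J_r(\pi)\le\frac{6H}\Delta BW_k(\pi).\label{lp:r}
\end{align}

\paragraph{Constraint violation analysis}
Either $\pi^k=\pi^0$, which is safe, or $J_c(\pi^k)\le V^{\pi^k}(\underline c^k,\hat P^k)\le\tau$ by \eqref{lp:c}.

\paragraph{Regret of reward analysis}
Both branches of the algorithm are optimistic.

\begin{lemma}\label{lem:opt}
On $\Ec$, we have $V^{\pi^k}(\bar r^k,\hat P^k)\ge J_r(\pi^*)$ for every $k\in[K]$.
\end{lemma}
\begin{proof}
If the algorithm falls back on $\pi^0$, then $BW_k(\pi^0)\ge\Delta/4$ by \eqref{lp:c}. So $V^{\pi^0}(\bar r^k,\hat P^k)\ge H\ge J_r(\pi^*)$ by \eqref{lp:r}.

Otherwise $V^{\pi^0}(\underline c^k,\hat P^k)<\tau-\Delta/2$. Put $t:=4BW_k(\pi^*)/\Delta$. Let $\pi$ be a policy whose occupancy measure under $\hat P^k$ mixes those of $\pi^*$ and $\pi^0$ in the ratio $1:t$. By \eqref{lp:c} and \eqref{lp:r},
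\[
V^\pi(\underline c^k,\hat P^k)\le\frac{(\tau+t\Delta/2)+t(\tau-\Delta/2)}{1+t}=\tau,
\qquad
V^\pi(\bar r^k,\hat P^k)\ge\frac{J_r(\pi^*)+tH}{1+t}\ge J_r(\pi^*).
\]
Thus $\pi$ is feasible for the program that $\pi^k$ solves, and the claim follows.
\end{proof}

By Lemma \ref{lem:opt}, \eqref{lp:r}, the inequality $B\le2SH$ and Lemma \ref{lem:sum},
\[
\Reg(K;r)\le\frac{6H}\Delta B\sum_{k=1}^KW_k(\pi^k)\le\frac{36H}\Delta G\sqrt{KZ}+\frac{72G^2Z^{3/2}}\Delta.
\]
The regret is also at most $HK$, and for $x,y\ge0$,
\begin{equation}\label{absorb}
\min\Big\{HK,\ x+\frac y\Delta\Big\}\le x+\sqrt{\frac{HKy}\Delta}\le x+\frac H\Delta\sqrt{Ky}.
\end{equation}
As $36+\sqrt{72}<45$, Theorem \ref{thm:lp} follows.\qed

\subsection{Analysis of OptPess-PrimalDual}
By Lemma \ref{lem:conf}, $R_k\ge J_r$ and $C_k\le J_c$. Put $e_k:=3SH\,W_k(\pi^k)$. Since $B+SH\le3SH$, Lemmas \ref{lem:conf} and \ref{lem:sum} give
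\begin{equation}\label{pd:e}
R_k(\pi^k)\le J_r(\pi^k)+e_k,\quad J_c(\pi^k)\le C_k(\pi^k)+e_k,\quad
\sum_{k=1}^Ke_k\le9G\sqrt{KZ}+\frac{18G^2Z^{3/2}}H.
\end{equation}
Next, $\epsilon_k=10G\phi'(k)$ for $\phi(x):=\sqrt{x\log(x/\delta')}$. On $[1,\infty)$ this function is increasing and concave, as a geometric mean of two such functions, and $\phi'(1)\le\phi(1)$. Hence $\epsilon_k$ is nonincreasing and
\begin{equation}\label{pd:eps}
10G\big(\phi(n)-\phi(1)\big)\le\sum_{k=1}^n\epsilon_k\le10G\phi(n).
\end{equation}
For $n\ge K_0$ the right side is at most $n\Delta/2$. Dropping the first terms of a nonincreasing sequence cannot raise its average, so
\begin{equation}\label{pd:avg}
\sum_{k=j}^n(\epsilon_k-\Delta/2)\le0\qquad\text{whenever }1\le j\le n\text{ and }n\ge K_0.
\end{equation}

\begin{lemma}\label{lem:dual}
On $\Ec$, we have $\lambda_{n+1}\le9H^2\sqrt n$ for $K_0\le n\le K$.
\end{lemma}
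\begin{proof}
We always have $d_k\le H+\epsilon_k-\Delta/2$. We claim that $d_k\le\epsilon_k-\Delta/2$ when $\lambda_k>8H^2\sqrt k$, that is, when $\theta_k>8H/\Delta$. This is clear if $C_k(\pi^k)<0$. Otherwise $\hat c^k\le1+\beta^k$ gives $0\le C_k(\pi^k)\le H-SH\,W_k(\pi^k)$. Hence $W_k(\pi^k)\le1$, and
\[
R_k(\pi^k)\le R_k(\pi^k)+C_k(\pi^k)=V^{\pi^k}(\hat r^k+\hat c^k,\hat P^k)\le2H+2W_k(\pi^k)\le4H.
\]
Comparing $\pi^k$ with $\pi^0$ in the policy update yields $\theta_k(C_k(\pi^k)-c^0)\le R_k(\pi^k)-R_k(\pi^0)\le4H$. So $C_k(\pi^k)\le c^0+\Delta/2=\tau-\Delta/2$, which proves the claim.

Let $j\le n$ be the last index with $\lambda_j\le8H^2\sqrt j$. It exists because $\lambda_1=0$. We may assume $\lambda_{n+1}>0$. Then $\lambda_{j+1},\dots,\lambda_{n+1}$ are all positive, and by \eqref{pd:avg},
\[
\lambda_{n+1}=\lambda_j+\sum_{k=j}^nd_k\le8H^2\sqrt n+H+\sum_{k=j}^n(\epsilon_k-\Delta/2)\le9H^2\sqrt n.\qedhere
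\]
\end{proof}

\paragraph{Constraint violation analysis}
The trivial bound $\Reg(K;c)\le K(H-\tau)$ suffices when $K=\Oc(K_0)$. So we may assume that $K$ exceeds both $K_0$ and a suitable absolute constant. We have $J_c(\pi^k)-\tau\le d_k-\epsilon_k+e_k$ and $\sum_kd_k\le\lambda_{K+1}$. Lemma \ref{lem:dual}, \eqref{pd:e} and \eqref{pd:eps}, with $\phi(K)=\sqrt{KZ}$ and $\phi(1)\le\sqrt Z$, give
\[
\sum_{k=1}^K\big(J_c(\pi^k)-\tau\big)\le\frac{18G^2Z^{3/2}}H-\Big(1-\frac9{\sqrt{S^3AZ}}-\frac{10}{\sqrt K}\Big)G\sqrt{KZ}.
\]
Since $Z\ge\log K$, our assumption makes the bracket at least $1/4$. (For $S,A\ge2$ the condition $K\ge K_0$ is enough, as it forces $K\ge6400$ and $Z\ge13$.) The violation therefore vanishes unless $K<(72GZ/H)^2$. In that case $G/H\le1/\delta'$ gives $Z\le2\log Z+\Oc(\log(1/\delta'))$, so $Z=\Oc(\log(1/\delta'))$. The violation is then at most $18G^2Z^{3/2}/H=\Oc(H^3S^3A\log^{3/2}(1/\delta'))$.

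\paragraph{Regret of reward analysis}
Let $n:=\min\{K,K_0\}$. The minimality of $K_0$ gives $n-1\le400(G/\Delta)^2Z$. So the first $n$ episodes contribute at most $Hn\le H\sqrt{Kn}\le21(H/\Delta)G\sqrt{KZ}$.

Now let $K_0<k\le K$. Then $\theta_k\le9H/\Delta$ by Lemma \ref{lem:dual}. Also $\epsilon_k\le\Delta/2$ by \eqref{pd:avg}, so $|d_k|\le H$. Comparing $\pi^k$ with $\pi^*$ in the policy update gives
\[
J_r(\pi^*)\le R_k(\pi^k)+\theta_k\big(\tau-C_k(\pi^k)\big).
\]
Since $C_k(\pi^k)_+\le J_c(\pi^k)\le C_k(\pi^k)+e_k$, we have $\tau-C_k(\pi^k)\le e_k+\epsilon_k-d_k$. Using also $\lambda_{k+1}^2\le(\lambda_k+d_k)^2$, we obtain
\[
J_r(\pi^*)-J_r(\pi^k)\le e_k+\theta_k(e_k+\epsilon_k-d_k)
\le\frac{10H}\Delta(e_k+\epsilon_k)+\frac{\lambda_k^2-\lambda_{k+1}^2+H^2}{2\eta_k}.
\]
Because $\eta_k$ increases, the last fractions sum to at most
\[
\frac{\lambda_{K_0+1}^2}{2\eta_{K_0+1}}+\frac{H\sqrt K}\Delta\le\frac{42H^3\sqrt K}\Delta.
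\]
By \eqref{pd:e} and \eqref{pd:eps}, the total regret is thus $\Oc\big((H/\Delta)G\sqrt{KZ}+G^2Z^{3/2}/\Delta\big)$. Applying \eqref{absorb} completes the proof of Theorem \ref{thm:pd}.\qed

\section{Concluding remarks}
Both guarantees reduce to a bound on the total width of the executed policies. That bound holds because a slightly smoothed empirical model gives the observed transitions nearly as much likelihood as the true model does. Such a model is unlikely to keep predicting bonuses that the agent never meets. We have not improved the leading regret terms, for which \cite{bura,yu} do better with other algorithms. It would be interesting to know whether their analyses can be shortened in the same way.

\appendix
\section{The good event $\Ec$}\label{app:good}

\begin{proof}[Proof of Lemma \ref{lem:conf}]
Fix $(h,s,a)$ and one of $S+2$ observed quantities: the reward, the cost, or the indicator of a given next state. Its errors at successive visits, padded with zeros after the last visit, are martingale differences with conditional moment generating function at most $e^{t^2/4}$. By the Azuma--Hoeffding bound, the sum of the first $n$ errors exceeds $\sqrt{nZ}$ in absolute value with probability at most $2e^{-Z}$. A union bound over $n\le K$ and all these choices costs $2(S+2)SAHKe^{-Z}\le\delta/2$. Outside this event, every entry of $\hat r^k-r$, $\hat c^k-c$ and $\hat P^k-P$ is at most $\beta^k$ in absolute value. This includes unvisited pairs, where $\beta^k>1$.

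Let $q$ be the occupancy measure of $\pi$ under $\hat P^k$. Let $v_h(s)\in[0,H-h+1]$ be the true expected sum of $g$ under $\pi$ from state $s$ at step $h$, with $v_{H+1}=0$. Put $y_h:=\sum_{s,a}q_h(s,a)v_h(s)$, so that $y_1=J_g(\pi)$ and $y_{H+1}=0$. Bellman's equation gives $\langle q_h,g_h+P_hv_{h+1}\rangle=y_h$, and \eqref{flow} gives $\langle q_h,\hat P^k_hv_{h+1}\rangle=y_{h+1}$. Telescoping,
\[
V^\pi(\hat g^k,\hat P^k)-J_g(\pi)=\sum_{h=1}^H\big\langle q_h,\ \hat g^k_h-g_h+(\hat P^k_h-P_h)v_{h+1}\big\rangle.
\]
The function paired with $q_h$ is at most $(1+S(H-1))\beta^k_h\le SH\beta^k_h$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
Let $\bar P^k$ be $\hat P^k$ with each zero row replaced by the uniform distribution. Obtain $Q^k$ by adding $\rho:=1/(SHK)$ to every entry of $\bar P^k$. For a path $x=(s_1,a_1,\dots,s_H,a_H)$ and a nonnegative kernel $Q$, define
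\begin{align*}
m_k(x;Q)&:=\mu(s_1)\prod_{h\le H}\pi^k_h(a_h|s_h)\prod_{h<H}Q_h(s_{h+1}|s_h,a_h),\\
F_k(x)&:=\frac1H\sum_{h\le H}\big(N^k_h(s_h,a_h)\vee1\big)^{-1/2}\in[0,1].
\end{align*}
Given $\Fc_{k-1}$, the path $X_k$ of episode $k$ has law $m_k(\cdot\,;P)$. Put
\[
L_k:=\frac{m_k(X_k;Q^k)}{m_k(X_k;P)},\qquad u_k:=\frac{W_k(\pi^k)}{H\sqrt Z}.
\]

\emph{Step 1: Markov's inequality.}
The weights $m_k(\cdot\,;Q^k)$ have total mass $(1+S\rho)^{H-1}\le1+2/K$. Since $Q^k\ge\bar P^k\ge\hat P^k$ entrywise,
\[
\sum_xm_k(x;Q^k)F_k(x)\ge\sum_xm_k(x;\bar P^k)F_k(x)=\frac{V^{\pi^k}(\beta^k,\bar P^k)}{H\sqrt Z}\ge u_k.
\]
As $2^{-z}\le1-z/2$ on $[0,1]$, it follows that
\[
\Eb\big[L_k2^{-F_k(X_k)}\,\big|\,\Fc_{k-1}\big]\le\sum_xm_k(x;Q^k)\Big(1-\frac{F_k(x)}2\Big)\le1+\frac2K-\frac{u_k}2\le e^{2/K-u_k/2}.
\]
Each $u_k$ is $\Fc_{k-1}$-measurable, so $\prod_{k\le K}L_k2^{-F_k(X_k)}e^{u_k/2}$ has mean at most $e^2$. With probability at least $1-\delta/2$, this product is at most $2e^2/\delta\le e^Z$, that is,
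\begin{equation}\label{markov}
\frac12\sum_ku_k\le(\log2)\sum_kF_k(X_k)-\log\prod_kL_k+Z.
\end{equation}
It remains to bound the right side, which we do by counting.

\emph{Step 2: the observed bonuses.}
A triple $(h,s,a)$ visited $n$ times contributes $\sum_{i=0}^{n-1}(i\vee1)^{-1/2}\le2\sqrt n$ to $H\sum_kF_k(X_k)$. For each $h$, the $SA$ counts sum to $K$. By the Cauchy--Schwarz inequality, $\sum_kF_k(X_k)\le2\sqrt{SAK}$.

\emph{Step 3: the likelihood ratio.}
The factors $\mu$ and $\pi^k$ cancel in $\prod_kL_k$. Group the remaining factors by the triple $(h,s,a)$, where $h<H$. Suppose that this triple is visited $n$ times, of which $n_{s'}$ lead to $s'$. If the $i$th visit is the $j$th that leads to $s'$, then the entry of $Q^k$ it uses is at least $(j-1)/i$ for $j\ge2$, and at least $\rho/i$ for $j=1$. The product of these entries is therefore at least
\[
\frac1{n!}\prod_{s':\,n_{s'}>0}\rho\,(n_{s'}-1)!
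\ \ge\ \Big(\frac\rho K\Big)^S\,\frac{\prod_{s'}n_{s'}!}{n!}
\ \ge\ \Big(\frac\rho K\Big)^S\prod_{s'}P_h(s'|s,a)^{n_{s'}}.
\]
The last inequality says that a multinomial probability is at most one. Multiplying over the triples and using $K/\rho\le e^{2Z}$, we get $-\log\prod_kL_k\le2S^2AHZ$.

Substituting both bounds into \eqref{markov} and using $4\log2<3$ gives $\sum_ku_k\le3\sqrt{SAK}+6S^2AHZ$. Multiplying by $SH^2\sqrt Z$ proves the lemma.
\end{proof}

\section{The exponent $3/2$ in the violation bound}\label{app:example}
This example is not used in the proofs. Take $H=1$, states $\{1,2\}$ and actions $\{0,1\}$. Let $r(s,a)=c(s,a)=a$ without noise, and let $\tau=1/2$ and $c^0=0$. Let $\ell:=\log(1/\delta)$ be large and $K:=\lfloor\ell^{3/2}\rfloor$, and give state $2$ initial probability $p:=1/(3\sqrt Z)$. Then $B=3$, $\ell\le Z=\Oc(\ell)$ and $K_0=\Oc(\ell)$. The violation bound printed in \cite[Theorem 4.1]{liu} is $\Oc(\ell)$ here, as is the variant in Table 1 of that paper.

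Run OptPess-PrimalDual with deterministic maximizers. With probability $(1-p)^K\ge e^{-2pK}\ge e^{-2\ell/3}>\delta$, state $2$ never occurs. On this event its bonus alone makes $C_k(\pi)\le1-3p\sqrt Z=0$ for all $k$ and $\pi$. Hence $d_k=\epsilon_k-1/2$, and \eqref{pd:avg} gives $\lambda_k=0$ for every $k>K_0$.

From then on, the algorithm maximizes optimistic reward. In state $1$, the optimistic reward of action $1$ always exceeds one. That of action $0$ is at most one once it has been played $9Z$ times. So $J_c(\pi^k)\ge1-p\ge3/4$ in all but $\Oc(\ell)$ episodes. With probability greater than $\delta$, we conclude that
\[
\Reg(K;c)\ge K/4-\Oc(\ell)=\Theta\big(\log^{3/2}(1/\delta)\big).
\]
Thus the printed expression cannot hold with an absolute constant, and the power of $\log(1/\delta)$ in the violation bound of Theorem \ref{thm:pd} is the best possible for this algorithm.

\end{document}
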